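# A Donsker Theorem for the Colocalization Curve of Unregularized Optimal Transport in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The colocalization curve records the fraction of mass that an optimal transport plan moves by at most a given distance. For continuous distributions, existing limit theorems for this curve use an entropic penalty. We prove a functional central limit theorem with no penalty, smoothing or bias correction. The data are two independent samples of equal size $n$ from smooth positive densities on the flat two-dimensional torus, and the cost is the squared distance. The error of the curve computed from the optimal matching, multiplied by $\sqrt n$, converges to an explicit Gaussian process. The convergence is uniform on compact sets of regular values of the population transport distance. The same limit holds for all couplings whose cost is within $n^{-3/2-\varepsilon}$ of the optimum. Subsampling gives asymptotically exact uniform confidence bands on the same sets. The proof combines a local stability theorem for the optimal matching with a random area-preserving deformation of the sample.

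***Keywords*** Colocalization analysis; optimal matching; random spanning trees; subsampling; uniform confidence bands; weak convergence.

***MSC 2020 subject classification*** Primary: 62G20, 60F17. Secondary: 49Q22, 60D05.

## 1 Introduction

#### From entropic to exact colocalization

One way to measure the spatial proximity of two protein populations is to match them at minimal cost and report, for each distance $t$, the fraction matched within distance $t$. Klatt, Tameling and Munk (2020) introduced this *colocalization curve* for regularized transport. Tameling et al. (2021) applied its unregularized version to super-resolution microscopy.

Arenas-Velilla, Munk and Rodríguez (2026) study uniform confidence bands for the curve of entropic optimal transport (EOT) at a fixed regularization parameter $\lambda>0$. In their data analysis they take $\lambda$ small and observe that the band contains the unregularized curve. This raises a question that a theory at fixed $\lambda$ cannot answer. Does the exact curve, computed from two continuous samples, have a Gaussian limit at rate $\sqrt n$? We show that it does for smooth periodic densities in two dimensions and quadratic cost.

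#### The exact plan and its colocalization curve

Let $\mathcal X=\mathbb R^2/\mathbb Z^2$, write $|x-y|$ for its geodesic distance, and put $c(x,y)=\frac12|x-y|^2$. Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\mu_n$ and $\nu_n$. If $\mu$ and $\nu$ have densities, their optimal plan is induced by a map $T$. The optimal plan $\pi_n$ between $\mu_n$ and $\nu_n$ is almost surely unique and is induced by a permutation $\sigma$. The population and empirical curves are

$$
\varphi(t)=\mu\{x:|T(x)-x|\le t\},\qquad 
\varphi_n(t)=\frac1n\sum_{i=1}^n\mathbf 1\{|X_i-Y_{\sigma(i)}|\le t\}.
$$

The difficulty lies in the indicator. Matching errors in two dimensions have order $\sqrt{\log n/n}$ (Ajtai, Komlós and Tusnády, 1984). The fraction of pairs that these errors can push across a threshold is thus larger than the fluctuation to be identified. One must show that the upward and downward crossings cancel, up to a linear term, at all thresholds at once. This requires information on the matching at the scale of neighbouring points.

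### 1.1 Main contributions

Under the two assumptions below, we prove three results.

1. The process $\sqrt n(\varphi_n-\varphi)$ has a centered Gaussian limit in the supremum norm on a set $I$ of thresholds (Theorem 1).
2. The limit is unchanged if $\pi_n$ is replaced by a coupling with excess cost at most $n^{-3/2-\varepsilon}$ (Corollary 2).
3. Subsampling gives bands with asymptotically exact coverage of the unregularized population curve on $I$ (Corollary 3).

### 1.2 Theory

Write $s(x)=|T(x)-x|$ for the population transport distance. We assume the following.

**(Smo)** The measures $\mu$ and $\nu$ have strictly positive $C^\infty$ densities on $\mathcal X$. The density of $\mu$ is denoted by $\rho$.

**(Reg)** The set $I\subset(0,\max s)$ is compact and nonempty, and $\nabla s\ne0$ on $s^{-1}(I)$.

We write $\rightsquigarrow$ for weak convergence, $\|\cdot\|_I$ for the norm of $\ell^\infty(I)$, and $\mathcal H^1$ for length measure. The symbols $\mathbb G^\mu$ and $\mathbb G^\nu$ denote independent Brownian bridges, that is, centered Gaussian processes on $L^2(\mu)$ and $L^2(\nu)$ with covariances $\operatorname{Cov}_\mu$ and $\operatorname{Cov}_\nu$. The *excess cost* of a coupling $\pi$ of $\mu_n$ and $\nu_n$ is

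$$
\operatorname{exc}(\pi)=\int c\,d\pi-\int c\,d\pi_n .
$$

### 1.3 Related work

At fixed regularization, limit laws for integrals against the plan were obtained by González-Sanz, Loubes and Niles-Weed (2022) and González-Sanz and Hundrieser (2023). For unregularized plans on finite spaces, see Klatt, Munk and Zemel (2022).

For continuous unregularized transport, Goldman and Huesmann (2022) identify the Gaussian fluctuations of the averaged displacement for uniform points. Manole et al. (2023) prove pointwise limits for smoothed map estimators on the torus. The closest results are those of González-Sanz, Mordant and Sheng (2026) and Kono (2026). They treat a known source and a sampled target in dimensions at most three. They obtain limits for potentials and for scalar functionals of the map, including averages over fixed regions of the source. Our influence function solves the same type of elliptic equation as theirs. Here, however, both marginals are sampled, the discontinuity depends on the assigned destination, and the limit is uniform in the threshold. To our knowledge, even the limit of $\sqrt n(\varphi_n(t)-\varphi(t))$ at a single $t$ is new.

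Several of our tools come from other areas.

- Caracciolo, Sicuro and Sportiello (2026) show that assignments between sets whose sizes differ by one define a spanning tree, and conjecture a uniform spanning tree limit. Mordant (2026) uses the matrix-tree theorem to find the law of the dual variables for independent costs. A Dirichlet law of the kind used here goes back to Dempster (1972). Lemma 4 combines these ideas.
- Lemma 5 follows the large-scale regularity strategy of Goldman, Huesmann and Otto (2021).
- Lemmas 6 and 7 adapt the classical length–area method (compare Gurel-Gurevich, Jerison and Nachmias, 2020) and the finiteness argument of Schramm (2000).
- Theorem 8 is a local, quantitative form of the essential uniqueness that Aldous (2001) proved for independent costs.
- Lemma 9 uses the moment method of Chatterjee (2007). Proposition 11 is inspired by the slow deformations used in proofs of the Mermin–Wagner (1966) theorem.

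### 1.4 Outline of the paper

Section 2 states the limit theorems, and Section 3 constructs the bands. The limit theorems are proved in the Supplementary material.

## 2 Limit distribution of the exact colocalization curve

### 2.1 Assumptions

Under (Smo) there is $V\in C^\infty(\mathbb R^2)$ such that $V-\frac12|\cdot|^2$ is periodic, $\nabla^2V$ is positive definite, and $\nabla V$ induces $T$, which is a diffeomorphism of $\mathcal X$ (Cordero-Erausquin, 1999). We identify $T(x)-x$ with the vector $\nabla V(x)-x$, whose length is $s(x)$.

The function $s^2$ is smooth and vanishes somewhere. By Sard's theorem, the critical values of $s$ form a relatively closed null subset of $(0,\max s)$. So whenever $\mu\ne\nu$, a set $I$ satisfying (Reg) can cover this interval up to arbitrarily small Lebesgue measure. Near $I$, the curve $\varphi$ is smooth and $0<\varphi<1$.

We make no claim for critical thresholds, unequal sample sizes, domains with boundary or higher dimensions. We also do not treat the distance cost used in the experiments of Arenas-Velilla et al. (2026), for which the population plan need not be unique.

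### 2.2 Asymptotic result for colocalization curves

For $t\in I$, let $\zeta_t\in L^2(\mu)$ be the function with $\mu(\zeta_t)=0$ such that

$$
\int_{\mathcal X}\zeta_t\,\operatorname{div}\!\big(\rho\,(\nabla T)^{-1}\nabla f\big)\,dx
=\int_{\{s=t\}}\frac{(T(x)-x)\cdot\nabla f(x)}{t\,|\nabla s(x)|}\,\rho(x)\,d\mathcal H^1(x)
\tag{1}
$$

for all $f\in C^\infty(\mathcal X)$. It is unique by ellipticity, and its existence is shown in Section 4.5.

**Theorem 1 (Weak limit of the exact colocalization curve).** *Assume (Smo) and (Reg). Then*

$$
\sqrt n\,(\varphi_n-\varphi)\rightsquigarrow\mathbb Z\quad\text{in }\ell^\infty(I),\qquad
\mathbb Z(t)=\mathbb G^\mu\big(\mathbf 1_{\{s\le t\}}-\zeta_t\big)+\mathbb G^\nu\big(\zeta_t\circ T^{-1}\big).
$$

*The limit has continuous paths, and $\operatorname{Var}\mathbb Z(t)\ge\frac12\varphi(t)(1-\varphi(t))>0$.*

**Corollary 2 (Approximate solvers).** *Assume (Smo) and (Reg), and fix $\varepsilon>0$. Then*

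$$
\sup_{\pi:\ \operatorname{exc}(\pi)\le n^{-3/2-\varepsilon}}\ \sup_{t\in I}\ \sqrt n\,\big|\pi\{|x-y|\le t\}-\varphi_n(t)\big|\longrightarrow0
$$

*in probability, where $\pi$ ranges over couplings of $\mu_n$ and $\nu_n$. In particular, Theorem 1 holds with the same centering $\varphi$ for the EOT plan minimizing $\int c\,d\pi+\lambda_n\operatorname{KL}(\pi\,|\,\mu_n\otimes\nu_n)$, provided $\lambda_n\le n^{-3/2-\varepsilon}$.*

## 3 Statistical applications

Bands can be computed without solving (1), by the subsampling method of Politis and Romano (1994). For $J\subset\{1,\dots,n\}$ of size $m$, let $\varphi_J$ be the curve of the optimal matching between $(X_i)_{i\in J}$ and $(Y_i)_{i\in J}$. Let $\hat q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sqrt m\|\varphi_J-\varphi_n\|_I$ when $J$ is drawn uniformly and the data are held fixed.

**Corollary 3 (Uniform confidence bands).** *Assume (Smo) and (Reg). Let $\alpha\in(0,1)$, $m\to\infty$ and $m/n\to0$. Then*

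$$
\mathbf P\Big(|\varphi_n(t)-\varphi(t)|\le \hat q_{1-\alpha}/\sqrt n\ \text{ for all }t\in I\Big)\longrightarrow1-\alpha .
$$

*Proof.* The variance of $\mathbb Z$ is bounded below, so $\|\mathbb Z\|_I$ has a continuous distribution function $H$ (Chernozhukov, Chetverikov and Kato, 2014).

Fix $q$. The proportion of sets $J$ with $\sqrt m\|\varphi_J-\varphi\|_I\le q$ is a U-statistic of degree $m$. Its variance is at most $m/n$, and its mean tends to $H(q)$ by Theorem 1. Since $\sqrt m\|\varphi_n-\varphi\|_I\to0$ in probability, the subsampling distribution function tends to $H$ in probability.

Hence, for each small $\varepsilon>0$, $\hat q_{1-\alpha}$ lies between the $(1-\alpha\pm\varepsilon)$-quantiles of $H$ with probability tending to one. Apply Theorem 1 and let $\varepsilon\downarrow0$. ∎

## 4 Supplementary material

#### Mathematical approach

Sections 4.1–4.4 show that, outside a sparse set of points, changing partners has a definite cost. Section 4.5 linearizes the curve after smoothing the indicator at a scale slightly above $n^{-1/2}$. Section 4.6 removes the smoothing by deforming the sample at random. The deformation preserves the law of the sample and most partners, but it randomizes the position of each pair relative to the threshold.

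**Notation.** Put $r=n^{-1/2}$, $[n]=\{1,\dots,n\}$ and $Z_j=T^{-1}(Y_j)$. Constants $C,c_0>0$ do not depend on $n$ and may change between lines. Throughout, $n$ is large.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-N})$ for every $N$. We write $U\prec U'$, or $U=O_\prec(U')$, if for each $\varepsilon>0$ we have $|U|\le n^\varepsilon U'$ w.o.p., uniformly in deterministic parameters. Such bounds survive unions of polynomial size. They therefore hold simultaneously over a bounded finite-dimensional parameter set when the Lipschitz constant in the parameter is polynomial in $n$.

For a bounded function $g$, let $g^*(x)=\sup_{B(x,r)}|g|$ and $\|g\|_*=\int g^*dx$. Replacing the radius $r$ by $w\ge r$ increases this norm by a factor of at most $C(w/r)^2$. No ball of radius $r$ contains more than $\log^2n$ sample points, w.o.p. On that event, for all $g$,

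$$
\frac1n\sum_j\big(|g(X_j)|+|g(Z_j)|\big)\le C(\log n)^2\,\|g\|_* .
\tag{2}
$$

**Flat coordinates.** Up to functions of one variable, $c$ equals

$$
D_0(x,y)=\min_{k\in\mathbb Z^2}\big[V(x)+V^*(y+k)-x\cdot(y+k)\big],
$$

where $V^*$ is the Legendre transform of $V$. The bracket is comparable to $|\nabla V(x)-y-k|^2$, which is the squared norm of its $x$-gradient. In particular, a single $k$ is active near the graph of $T$, and $c$ is smooth there.

Let $\Lambda$ be a smooth diffeomorphism pushing $\mu$ to Lebesgue measure, for example the optimal map. The points $x_i=\Lambda X_i$ and $y_j=\Lambda Z_j$ are independent and uniform. Define

$$
D(x,y)=D_0(\Lambda^{-1}x,T\Lambda^{-1}y),\qquad h(x,y)=|\Lambda^{-1}x-T\Lambda^{-1}y| .
$$

Optimal plans and excess costs are the same for $D$ as for $c$. The function $D$ is smooth near the diagonal, and $D(\cdot,y)$ is uniformly Lipschitz and semiconcave. If $v$ is a shortest representative of $y-x$, then, wherever the gradient exists,

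$$
D\asymp|v|^2,\qquad|\nabla_xD|\asymp|v|,\qquad\nabla_xD=-A(x)^{-1}v+O(|v|^2),
\tag{3}
$$

where $A$ is a smooth symmetric positive definite matrix field.

We use flat coordinates in Sections 4.2, 4.5 and 4.6, and there we write $s(x)=h(x,x)$. The change of coordinates alters distances and $\|\cdot\|_*$ by bounded factors.

### 4.1 A tree representation of the matching

Condition on the distinct points $Y_1,\dots,Y_n$. For $\psi\in\mathbb R^n$ with $\psi_n=0$, define the *slacks*, *cells* and *masses*

$$
\ell_j(x)=c(x,Y_j)-\psi_j-\min_k\big(c(x,Y_k)-\psi_k\big),\qquad C_j=\{\ell_j=0\},\qquad p_j=\mu(C_j).
$$

For $i\ne j$, the function $c_{ij}=c(\cdot,Y_i)-c(\cdot,Y_j)$ is piecewise affine with nonzero gradient. For $e=\{i,j\}$ and almost every $\psi$, put

$$
d\omega_e=\mathbf 1_{C_i\cap C_j}\,\frac{\rho}{|\nabla c_{ij}|}\,d\mathcal H^1,\qquad\kappa_e=\omega_e(\mathcal X).
$$

**Lemma 4.** *Almost surely there is a unique $\psi$ such that each of $X_1,\dots,X_{n-1}$ lies in exactly two cells and these $n-1$ pairs form a spanning tree $\mathcal T$ of $[n]$. Write $X_e$ for the point associated with $e\in\mathcal T$.*

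1. *The vector $p$ is uniform on the simplex and independent of $Y$.*
2. *Given $(Y,\psi)$, the law of $\mathcal T$ is proportional to $\prod_{e\in\mathcal T}\kappa_e$. Given also $\mathcal T$, the points $X_e$ are independent with laws $\omega_e/\kappa_e$.*
3. *Let $C_o$ be the cell containing $X_n$. The optimal matching sends $X_n$ to $Y_o$, and each $X_e$ to the endpoint of $e$ farther from $o$ in $\mathcal T$. Every coupling $\pi=(\pi_{kj})$ satisfies $\operatorname{exc}(\pi)=\sum_{k,j}\pi_{kj}\ell_j(X_k)$.*

*Proof.* Consider optimal transport between the uniform measures on $X_1,\dots,X_{n-1}$ and on $Y_1,\dots,Y_n$. Since $n-1$ and $n$ are coprime, the bipartite support graph of every plan is connected.

Let $\psi$ be an optimal dual vector. The graph $\{(k,j):X_k\in C_j\}$ contains an optimal support, so it is connected. Almost surely it has no cycle, since a cycle forces a sum of terms $c_{ij}(X_k)$ with distinct $k$ to vanish. It therefore has $2n-2$ edges. Each $X_k$ has degree at least two because $1/(n-1)>1/n$, so each has degree exactly two. This proves existence.

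Conversely, suppose that for some $\psi$ the points lie on the interfaces of a spanning tree. For each choice of root, send each point to the endpoint of its edge farther from the root. Averaging over roots gives a plan with zero slack, so $\psi$ is dual optimal. The optimal dual is unique, because it is tight on a connected graph. Adding the pair $(X_n,Y_o)$ to the assignment rooted at $o$ gives a perfect matching with zero slack, which proves part 3.

Now fix a list $(e_1,\dots,e_{n-1})$ forming a spanning tree. The equations $\psi_i-\psi_j=c_{ij}(X_k)$ for $e_k=\{i,j\}$ determine $\psi$. The linear map from $\psi$ to these differences has determinant $\pm1$. Apply the coarea formula in each $X_k$. On the event that this list occurs, the joint law of $\psi$ and the points is then

$$
d\psi\,\prod_{k<n}\omega_{e_k}(dX_k).
$$

This proves part 2 and shows that $\psi$ has density $(n-1)!\sum_{\mathcal T}\prod_{e\in\mathcal T}\kappa_e$.

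The map $\psi\mapsto p$ is Lipschitz. By the coarea formula, almost everywhere $\partial p_i/\partial\psi_j=-\kappa_{ij}$ for $i\neq j$, and $\partial p_i/\partial\psi_i=\sum_{j\ne i}\kappa_{ij}$. By the matrix-tree theorem, the sum over trees is the Jacobian of $\psi\mapsto(p_1,\dots,p_{n-1})$. The area formula shows that this vector has density $(n-1)!$ times its number of preimages.

By Kantorovich duality, each interior point of the simplex has a preimage. The simplex has volume $1/(n-1)!$, so the density must equal $(n-1)!$ almost everywhere. This proves part 1. ∎

### 4.2 Localization of the cells

**Lemma 5.** *We have $\sup\{|x-Z_j|:j\in[n],\ \ell_j(x)\le r^2\}\prec r$. In particular, $\max_i|X_i-Z_{\sigma(i)}|\prec r$.*

*Proof.* In flat coordinates, the slacks have the form

$$
\ell_j(x)=D(x,y_j)-a(x)-b(y_j),\qquad a(x)=\min_j\big(D(x,y_j)-b(y_j)\big).
\tag{4}
$$

Let $\hat T=y_j$ on the $j$th cell, and put $v(x)=\hat T(x)-x$. Then $\hat T$ is optimal from Lebesgue measure to $\beta=\sum_jp_j\delta_{y_j}$. Moreover $a$ is semiconcave, and $\nabla a(x)=\nabla_xD(x,\hat Tx)$ almost everywhere. Fix a small $\varepsilon>0$ and put $w=n^\varepsilon r$.

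*Step 1: probabilistic input.* Let $\eta_R$ be a smooth radial mollifier supported in $B(0,R)$. For $r\le R\le1/4$, $z\in\mathcal X$ and $k\in\{1,2\}$, let $f$ be the mean-zero solution of

$$
\operatorname{div}(A\nabla f)=\partial_k\eta_R(\cdot-z).
$$

The gradient of the Green function is $O(1/|x-y|)$. Together with interior Schauder estimates, this gives

$$
|\nabla^mf(x)|\le C(R+|x-z|)^{-1-m},\qquad m=0,1,2 .
\tag{5}
$$

By Lemma 4 we may write $p_j=E_j/\sum_kE_k$, where the $E_j$ are independent standard exponentials, independent of the $y_j$. Bernstein's inequality gives

$$
\beta(f)\prec r\|f\|_2+r^2\|f\|_\infty\prec r,
$$

simultaneously in $R,z,k$. It also gives $\beta*\eta_{w/2}\ge\frac12$ everywhere, w.o.p.

The same bound with $A$ replaced by the identity shows that the solution of $\Delta U=\beta*\eta_{w/2}-1$ satisfies $\|\nabla U\|_\infty\prec r$. The flow with velocity $-\nabla U/(1-u+u\,\beta*\eta_{w/2})$, $0\le u\le1$, carries Lebesgue measure to $\beta*\eta_{w/2}$.

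Thus, w.o.p., $|\beta(f)|\le w$ for all $f$ as above, and some coupling $\varpi$ of Lebesgue measure and $\beta$ is supported on $\{|x-y|\le w\}$. The rest of the proof is deterministic.

*Step 2: improvement at one scale.* Set

$$
Q(R)=\sup_zR^{-2}\int_{B(z,R)}|v|^2 .
$$

We claim that there are constants $\varepsilon_0,C_1$ such that, for $w\le R\le1/20$,

$$
Q(R)\le\varepsilon_0R^2\quad\Longrightarrow\quad Q(R)\le C_1w^2\ \text{ and }\ \|v\|_\infty\le R .
\tag{6}
$$

Write $Q=Q(R)$. We use a small constant $\theta$, fixed at the end of this step, and choose $\varepsilon_0$ small in terms of $\theta$.

Suppose $|\nabla a(x_0)|=m$. By semiconcavity, $|\nabla a|\ge m/4$ on a sector with vertex $x_0$, axis $-\nabla a(x_0)$, fixed opening and radius $c_0m$. By (3), $m^2\min(m,R)^2\le CR^2Q\le C\varepsilon_0R^4$. Hence $\|v\|_\infty\le\theta R$ if $\varepsilon_0$ is small.

Take $f$ at scale $\theta R$. By Taylor's formula, (3) and (5),

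$$
\beta(f)=\int\big(f(x+v)-f(x)\big)dx=-\int A\nabla a\cdot\nabla f\,dx+O\Big(\int\frac{|v|^2\,dx}{(\theta R+|x-z|)^3}\Big).
$$

Here $\int A\nabla a\cdot\nabla f\,dx=\partial_ka*\eta_{\theta R}(z)$. After decreasing $\varepsilon_0$, it follows that

$$
\|\nabla a*\eta_{\theta R}\|_\infty\le2w+C_\theta Q/R\le2w+\theta Q^{1/2}.
$$

Fix $z$ and put $B=B(z,3R)$. Add opposite constants to $a$ and $b$ so that $a*\eta_{\theta R}(z)=0$. Since $\|a-a*\eta_{\theta R}\|_{L^2(B)}\le\theta R\|\nabla a\|_{L^2(B(z,4R))}$, we get

$$
\|a\|_{L^2(B)}\le CR^2(w+\theta Q^{1/2}).
\tag{7}
$$

Let $\chi$ be $R^{-1}$-Lipschitz with $\mathbf 1_{B(z,R)}\le\chi\le\mathbf 1_{B(z,2R)}$. The equality $a+b\circ\hat T=D(\cdot,\hat T\cdot)$ gives

$$
\int\chi(x)D(x,\hat Tx)\,dx\le\int\chi a\,dx+\int\chi b\,d\beta+\frac1R\int_B|v|\big(|a|+C|v|^2\big).
$$

Integrating the inequality $a(x)+b(y)\le D(x,y)$ against $\chi(y)\,d\varpi$ gives

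$$
\int\chi a\,dx+\int\chi b\,d\beta\le Cw^2R^2+\frac wR\int_B|a| .
$$

Combine these two bounds with (7) and take the supremum over $z$. The result is $Q\le C(w^2+wQ^{1/2}+\theta Q)$, with $C$ independent of $\theta$. For small $\theta$ this proves (6).

*Step 3: iteration.* Optimality of $\hat T$ gives $\int|v|^2\le Cw^2$, so (6) applies at $R=1/20$. Since $Q(R/2)\le4Q(R)$, we can keep halving $R$ until it is a constant multiple of $w$. Hence $\|v\|_\infty\le Cw$, and $a$ is $Cw$-Lipschitz.

Each cell has positive mass, so the $j$th cell contains a point $x'$ with $|x'-y_j|\le Cw$. Using $\ell_j(x')=0$ in (4),

$$
\ell_j(x)\ge c_0|x-y_j|^2-Cw|x-y_j|-Cw^2 .
$$

So $\ell_j(x)\le r^2$ implies $|x-y_j|\le Cw$. As $\varepsilon$ was arbitrary, the lemma follows. ∎

### 4.3 Long branches are rare

We return to the original coordinates and condition on $(Y,\psi)$. Throughout this subsection we assume $C_j\subset B(Z_j,w)$ for all $j$, where $r\le w\le n^{-1/4}$. Regard $[n]$ as an electrical network with conductances $\kappa_e$, in which vertex $j$ is located at $Z_j$. Neighbours are at distance at most $2w$. For $u:[n]\to\mathbb R$ and $U\subset\mathcal X$, put

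$$
\mathcal E_U(u)=\sum_{e=\{i,j\}}\omega_e(U)(u_i-u_j)^2,\qquad\mathcal E=\mathcal E_{\mathcal X}.
$$

We use three standard facts on weighted spanning trees (Lyons and Peres, 2016, Chapter 4; for the third, Feder and Mihail, 1992, and Lyons, 2003).

- **Kirchhoff's formula.** $\mathbf P(e\in\mathcal T)=\kappa_eR_{\rm eff}(e)$, where $R_{\rm eff}(\{i,j\})=\sup_u(u_i-u_j)^2/\mathcal E(u)$.
- **Wilson's algorithm.** Fix any root and any order of the vertices. From each vertex in turn, run the network random walk until it hits the current tree, and add its loop erasure. The result has the law of $\mathcal T$.
- **Negative association.** Increasing events that depend on pairwise disjoint edge sets satisfy $\mathbf P(\bigcap_lA_l)\le\prod_l\mathbf P(A_l)$.

**Lemma 6.**

1. *For neighbours $i,j$, we have $R_{\rm eff}(\{i,j\})\le Cw^2/\min(p_i,p_j)$.*
2. *There is a constant $K$ with the following property. Let $z\in\mathcal X$ and $w\le R\le1/(4K)$. Call $j$ inner if $|Z_j-z|\le R$, and outer if $|Z_j-z|\ge KR$. Let $\Gamma$ be a connected vertex set containing vertices of both kinds. Then the walk started at a vertex of one kind reaches the other kind without hitting $\Gamma$ with probability at most $1/2$.*

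*Proof.* The function $\hat V(x)=\frac12|x|^2-\min_j(c(x,Y_j)-\psi_j)$ is convex and piecewise affine on $\mathbb R^2$. By the formula for $D_0$, it satisfies $|\nabla\hat V-\nabla V|\le Cw$. So each cell is a convex polygon, and $\nabla\hat V$ jumps by $|Y_i-Y_j|=|\nabla c_{ij}|$ across $C_i\cap C_j$.

Test the nonnegative measure $\Delta\hat V$ against a cutoff function. For a ball $B$ of radius $R\ge w$ this gives

$$
\sum_{\{i,j\}}\mathcal H^1(C_i\cap C_j\cap B)\,|Y_i-Y_j|=\Delta\hat V(B)\le CR^2 .
\tag{8}
$$

View $u$ as a function that is constant on each cell. By (8) and the Cauchy–Schwarz inequality, its total variation on a set $U\subset B$ satisfies

$$
\operatorname{TV}_U(u)\le CR\,\mathcal E_U(u)^{1/2}.
\tag{9}
$$

For part 1, take $B=B(Z_i,3w)$, which contains both cells. The planar Sobolev–Poincaré inequality gives

$$
\min(p_i,p_j)^{1/2}|u_i-u_j|\le C\inf_{m\in\mathbb R}\|u-m\|_{L^2(B)}\le C\operatorname{TV}_B(u)\le Cw\,\mathcal E(u)^{1/2}.
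$$

For part 2, let $u_j$ be the probability, starting from $j$, of reaching the target kind without hitting $\Gamma$. Let $m$ be its value at the starting vertex, and suppose $m>0$. By the maximum principle, $u\ge m$ along some path from that vertex to the target. On $\Gamma$ we have $u=0$.

The cells of this path and the cells of $\Gamma$ both cross every circle about $z$ with radius between $3R$ and $KR/4$. So for $3R\le R'\le KR/8$, the annulus $U=\{R'<|x-z|<2R'\}$ satisfies $\operatorname{TV}_U(u)\ge mR'$. By (9), $\mathcal E_U(u)\ge c_0m^2$.

Let $\chi$ be the radial function that equals $1$ at radii in $[2R,KR/2]$, vanishes outside $[R,KR]$, and is linear in between. Put $\chi_j=\chi(Z_j)$. Summing over disjoint annuli gives $\mathcal E(\chi u)\ge c_0m^2\log K$ for large $K$.

On the other hand, $u$ is harmonic wherever $\chi u\ne0$. Summation by parts gives

$$
\mathcal E(\chi u)=\sum_{\{i,j\}}\kappa_{ij}u_iu_j(\chi_i-\chi_j)^2\le C,
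$$

where we used $0\le u\le1$, $|Z_i-Z_j|\le C|Y_i-Y_j|$, and (8) at the two scales $R$ and $KR$. Hence $m^2\le C/\log K$, and we choose $K$ large. ∎

Let $\mathcal A_j$ be the event that some simple path of $\mathcal T$ passes through $j$ and has both ends at distance at least $R$ from $Z_j$. For $R\ge2w$, this is an increasing event determined by the edges within distance $2R$ of $Z_j$.

**Lemma 7.** *There is $\gamma\in(0,1]$ such that, for $w\log^2n\le R\le1/4$,*

$$
\mathbf P(\mathcal A_j\mid Y,\psi)\le C(\log n)^8(w/R)^\gamma .
$$

*Proof.* We use Wilson's algorithm with root $j$.

First fix $k,k'$ at distance at least $R/4$ from $Z_j$, and generate the branch $\Gamma$ from $k$. The vertex $j$ separates $k$ from $k'$ only if the walk from $k'$ first hits $\Gamma$ at $j$. This walk must then cross, avoiding $\Gamma$, every annulus about $Z_j$ with radii $R_l=3w(3K)^l$ and $KR_l\le R/4$. By Lemma 6 and the Markov property,

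$$
\mathbf P(j\text{ separates }k\text{ from }k')\le C(w/R)^\gamma,\qquad\gamma=\frac{\log2}{\log(3K)}.
\tag{10}
$$

Next put $R'=R/\log^2n$. Among the vertices at distance between $R/4$ and $R$ from $Z_j$, choose an $R'$-net $\mathcal N$ of size $O(\log^4n)$. Generate the branches from $\mathcal N$ first, and now let $\Gamma$ be their union.

Consider the walk from a vertex $k$ with $|Z_k-Z_j|\ge R$. For $0\le l\le c_0\log^2n$, look at the first time it comes within $R-2lKR'$ of $Z_j$. At that time it is within $R'$ of $\Gamma$, and it must move a distance $KR'$ by the next such time. By Lemma 6, it first hits $\Gamma$ at $j$ with probability at most $2^{-c_0\log^2n}$.

So, outside an event of probability $n2^{-c_0\log^2n}$, every such $k$ lies in the same component of $\mathcal T\setminus\{j\}$ as some vertex of $\mathcal N$. In that case $\mathcal A_j$ implies that $j$ separates two vertices of $\mathcal N$. Summing (10) over these pairs proves the lemma. ∎

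### 4.4 Stability of the optimal matching

For a coupling $\pi$ of $\mu_n$ and $\nu_n$, let $m_j(\pi)=\sum_{k:\sigma(k)\ne j}\pi_{kj}$. This is the mass that $Y_j$ receives from points other than its optimal partner.

**Theorem 8.** *Assume (Smo) and fix $0<\iota\le1/48$. There is a random set $\mathcal B\subset[n]$ with the following properties.*

1. *For deterministic bounded $g$,*
$$
\frac1n\sum_{j\in\mathcal B}|g(Z_j)|\prec n^{-\gamma\iota}\|g\|_*+n^{-3/4}\|g\|_\infty .
$$
2. *W.o.p., every coupling $\pi$ satisfies $\sum_{j\notin\mathcal B}m_j(\pi)\le n^{1+12\iota}\operatorname{exc}(\pi)$.*
3. *If $X_n$ is replaced by an independent copy, the number of $j\notin\mathcal B$ for which the partner of $Y_j$ changes is $O_\prec(n^{2\iota})$.*

*Proof.* Put $R=n^\iota r$ and $\theta=n^{-3\iota}$. Call an edge $e\in\mathcal T$ *fragile* if $\ell_k(X_e)\le\theta^3r^2$ for some $k\notin e$. Let $\mathcal B$ consist of all $j$ such that $\mathcal A_j$ occurs, or $Z_j$ is within $2R$ of $Z_o$, or $Z_j$ is within $2R$ of an endpoint of a fragile edge.

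Fix $0<\varepsilon<\iota/2$ and put $w=n^\varepsilon r$. By Lemma 5 we may assume that $\ell_k(x)\le r^2$ implies $|x-Z_k|\le w$. This event is determined by $(Y,\psi)$.

*Part 1.* We use an elementary bound. Suppose events $A_l$ split into $N$ classes, and any $k$ events from one class occur together with probability at most $q^k$. For weights $0\le g_l\le1$ within one class, expanding the product gives $\mathbb E\exp(\sum g_l\mathbf 1_{A_l})\le\exp(2q\sum g_l)$. So for nonnegative weights, with probability at least $1-Ne^{-\log^2n}$,

$$
\sum_lg_l\mathbf 1_{A_l}\le2q\sum_lg_l+N(\log n)^2\max_lg_l .
\tag{11}
$$

*Long branches.* Split the vertices into $O_\prec(nR^2)$ classes, each with mutual distances above $4R$. By negative association and Lemma 7, (11) applies conditionally on $(Y,\psi)$. With (2), it gives

$$
\frac1n\sum_j|g(Z_j)|\mathbf 1_{\mathcal A_j}\prec n^{\varepsilon-\gamma\iota}\|g\|_*+R^2\|g\|_\infty .
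$$

For the rest of $\mathcal B$, put $\bar g(z)=\int_{B(z,4R)}g^*\le CR^2\|g\|_\infty$. By (2), the vertices within $3R$ of any point $z$ contribute $O_\prec(\bar g(z))$ to the sum in part 1. This handles the neighbourhood of $Z_o$.

*Irregular vertices.* Call $i$ *irregular* if $p_i\le\theta/n$, or if there are distinct $j,k\ne i$ with $Z_j,Z_k\in B(Z_i,2w)$ and

$$
|\det(Y_j-Y_i,\,Y_k-Y_i)|\le\theta r^2 .
$$

W.o.p., $p_i\le\theta/n$ implies $E_i\le2\theta$, with $E_i$ as in Lemma 5. We bound the larger set defined by this condition on $E_i$. Replace the sample $(Y_i,E_i)$ by a marked Poisson process of mean size $n$. Conditioning on the size being $n$ multiplies probabilities by $O(\sqrt n)$, which does not affect statements holding w.o.p.

Partition $\mathcal X$ into squares of side comparable to $w$. The expected number of irregular vertices in one square is at most

$$
Cnw^2\Big(\theta+n^2\int_{|y|\le Cw}\frac{w\,\theta r^2}{|y|}\,dy\Big)\le Cn^{4\varepsilon}\theta .
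$$

The events that the squares contain an irregular vertex split into boundedly many classes of independent events. Apply (11), with weights equal to $\bar g$ at the centres of the squares. These weights sum to at most $CnR^2\|g\|_*$. Since $\theta nR^2=n^{-\iota}$, the vertices within $2R+2w$ of an irregular vertex contribute at most

$$
n^{C\varepsilon}\big(n^{-\iota}\|g\|_*+R^2\|g\|_\infty\big)\quad\text{w.o.p.}
\tag{12}
$$

*Fragile edges with regular endpoints.* Condition on $(Y,\psi)$, and let $e=\{i,j\}$ have regular endpoints. Only indices $k$ with $Z_k\in B(Z_i,2w)$ can make $e$ fragile. Along the segment $C_i\cap C_j$, the slack $\ell_k$ is affine with absolute slope

$$
\frac{|\det(Y_j-Y_i,Y_k-Y_i)|}{|Y_i-Y_j|}\ge\frac{\theta r^2}{|Y_i-Y_j|}.
$$

Therefore $\omega_e\{\ell_k\le\theta^3r^2\}\le C\theta^2$. Lemma 6 gives $R_{\rm eff}(e)\le Cn^{2\varepsilon}/\theta$. By Kirchhoff's formula and Lemma 4, the probability that $e$ belongs to $\mathcal T$ and is fragile is at most $n^{C\varepsilon}\theta$.

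These events form a single class in (11), by negative association and the conditional independence of the $X_e$. Give $e$ the weight $\bar g(Z_i)$. Each vertex has at most $n^{C\varepsilon}$ neighbours, so the weights sum to at most $n^{C\varepsilon}nR^2\|g\|_*$. We obtain the bound (12) again. Since $\varepsilon$ is arbitrary and $R^2\le n^{-3/4}$, part 1 follows.

*Part 2.* Root $\mathcal T$ at $o$, and relabel the $X$'s so that $\sigma$ is the identity. For $l\ne o$, the point $X_l$ then belongs to the edge from $l$ to its parent. The marginal constraints give

$$
m_k=\sum_{l\ne k}\pi_{lk}=\sum_{l\ne k}\pi_{kl}.
$$

Let $d_k$ be the sum of $\pi_{lk}$ over those $l\neq k$ that are not children of $k$. Then $m_k\le d_k+\sum_{l\text{ child of }k}m_l$. By induction,

$$
m_j\le\sum_{k\in\operatorname{desc}(j)}d_k,
$$

where $\operatorname{desc}(j)$ consists of $j$ and its descendants.

Let $j\notin\mathcal B$. The root is far from $j$ and $\mathcal A_j$ fails, so every $k\in\operatorname{desc}(j)$ lies within $R$ of $Z_j$. We claim that each $l$ contributing to such a $d_k$ has $\ell_k(X_l)>\theta^3r^2$. Otherwise $|Z_l-Z_k|\le2w$, so $Z_l$ is within $2R$ of $Z_j$, and in particular $l\ne o$. The edge from $l$ to its parent does not contain $k$, so it is fragile. This contradicts $j\notin\mathcal B$.

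Each $k$ belongs to $\operatorname{desc}(j)$ for $O_\prec(nR^2)$ indices $j\notin\mathcal B$. By part 3 of Lemma 4, simultaneously for all $\pi$,

$$
\sum_{j\notin\mathcal B}m_j\prec\frac{nR^2}{\theta^3r^2}\operatorname{exc}(\pi)=n^{1+11\iota}\operatorname{exc}(\pi).
$$

*Part 3.* Resampling $X_n$ leaves $\psi$ and $\mathcal T$ unchanged and moves the root from $o$ to some $o'$. Partners change only on the tree path from $o$ to $o'$. Every vertex $j$ of this path at distance at least $R$ from both ends satisfies $\mathcal A_j$. The remaining vertices number $O_\prec(nR^2)$. ∎

Under (Reg), $\|\mathbf 1\{|s-t|\le W\}\|_*\le CW$ for $t\in I$ and $r\le W\le 2n^{-1/4}$. Apply part 1 to strips of twice the width, centered on a grid of thresholds. For each $\varepsilon>0$ and deterministic $W\in[r,n^{-1/4}]$, we find that w.o.p., for all $t\in I$ and all couplings $\pi$,

$$
\sum_{j:\,|s(Z_j)-t|\le W}m_j(\pi)\le n^{\varepsilon-\gamma\iota}W+n^{1+12\iota}\operatorname{exc}(\pi).
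\tag{13}
$$

### 4.5 Linearization of the smoothed curve

In this subsection and the next we use flat coordinates, take $\iota=1/48$, and set

$$
\tau=\gamma\iota/4\le1/192,\qquad\delta_0=rn^{-\tau},\qquad\delta=rn^{\tau}.
$$

We first show that the matching is nearly orthogonal to divergence-free fields.

**Lemma 9.** *Let $F$ be a deterministic smooth vector field with $\operatorname{div}F=0$, $\|F\|_*\prec1$ and $\|F\|_\infty\prec r^{-1}$. Put $S_i=F(x_i)\cdot\nabla_xD(x_i,y_{\sigma(i)})$. Then $S=\frac1n\sum_iS_i$ satisfies $S\prec rn^{-2\tau}$.*

*Proof.* By Lemma 4, $S_n=F(x_n)\cdot\nabla a(x_n)$, where the function $a$ in (4) does not depend on $x_n$. So the conditional mean of $S_n$ given all other points is $\int F\cdot\nabla a\,dx=0$.

Let $S'$ be the value of $S$ after resampling $x_n$. Lemma 5, (2) and (3) give $\frac1n\sum|S_i|\prec r$. Apply parts 1 and 3 of Theorem 8 to the local supremum of $|F|$ on balls of radius $n^\varepsilon r$, with $\varepsilon$ arbitrary. This gives

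$$
|S-S'|\prec r\big(n^{-4\tau}+n^{-3/4}r^{-1}\big)\prec rn^{-4\tau}.
$$

Fix an even integer $p\geq2$ and put $d=n^{\varepsilon-4\tau}r$. All variables are polynomially bounded. Using exchangeability in the first and last steps,

$$
\begin{aligned}
\mathbb ES^p&=\mathbb E\big[S_n(S^{p-1}-S'^{\,p-1})\big]\\
&\le p\,d\,\mathbb E\big[|S_n|(|S|+d)^{p-2}\big]+O(n^{-N})\\
&\le p\,d\,n^\varepsilon r\,\mathbb E(|S|+d)^{p-2}+O(n^{-N})
\end{aligned}
$$

for every $N$. Hölder's inequality yields $\|S\|_{L^p}\le C_pn^{\varepsilon-2\tau}r$. Markov's inequality with $p$ large completes the proof. ∎

Fix a smooth nondecreasing function $\Theta$ with $\Theta=0$ on $(-\infty,-1]$ and $\Theta-\frac12$ odd. Put

$$
u_t(x,y)=\Theta\Big(\frac{t-h(x,y)}\delta\Big),\qquad\chi_t(x)=u_t(x,x).
$$

By (Reg), there is a smooth matrix field $M$ with $M\nabla s=\nabla_yh(x,x)$ on a neighbourhood of $s^{-1}(I)$. Then $\nabla_yu_t(x,x)=M\nabla\chi_t(x)$. Let $\mathcal K\chi$ be the mean-zero solution $\zeta$ of

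$$
\operatorname{div}(A\nabla\zeta)=\operatorname{div}(AM\nabla\chi).
\tag{14}
$$

The operator $\mathcal K$ is a classical pseudodifferential operator of order zero. Such operators are bounded on $W^{m,p}(\mathcal X)$ for $m\ge0$ and $1<p<\infty$ (Taylor, 2011, Chapter 13).

The weak form of (14) does not depend on the coordinate $\Lambda$. In the original coordinates the reference measure is $\mu$, the matrix $A$ is $(\nabla T)^{-1}$, and $A\nabla_yh(x,x)=(T(x)-x)/s(x)$. Integrate by parts, let $\delta\to0$, and use the coarea formula. This shows that $\mathcal K\mathbf 1_{\{s\le t\}}$, read in the original coordinates, is the solution $\zeta_t$ of (1).

**Proposition 10.** *Simultaneously for $t\in I$,*

$$
\pi_n(u_t)=\frac1n\sum_i\big[(\chi_t-\mathcal K\chi_t)(x_i)+\mathcal K\chi_t(y_i)\big]+O_\prec(rn^{-\tau}).
$$

*Proof.* Put $\zeta=\mathcal K\chi_t$ and $F=A(M\nabla\chi_t-\nabla\zeta)$. Then $\operatorname{div}F=0$.

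For $m\ge1$, both $\chi_t$ and $\zeta$ have $W^{m,p}$ norm at most $C\delta^{1/p-m}$. Sobolev's inequality on balls of radius $r$ gives

$$
\|g\|_*+r^{2/p}\|g\|_\infty\le C_p\sum_{k=0}^2r^k\|\nabla^kg\|_p .
$$

Taking $p$ close to $1$, and then $p$ large, we obtain

$$
\|F\|_*\prec1,\qquad\|\nabla^2\zeta\|_*\prec\delta^{-1},\qquad\|F\|_\infty\prec\delta^{-1}.
$$

For a matched pair $(x,y)$, the vector $v=y-x$ is $O_\prec(r)$, which is much smaller than $\delta$. Also $M\nabla\chi_t\cdot v=\nabla\zeta\cdot v+F\cdot A^{-1}v$. Taylor's formula and (3) give

$$
u_t(x,y)=\chi_t(x)+\zeta(y)-\zeta(x)-F(x)\cdot\nabla_xD(x,y)+\mathrm{Rem},
$$

$$
|\mathrm{Rem}|\le C|v|^2\Big(\delta^{-2}\mathbf 1\{|s(x)-t|\le2\delta\}+\sup_{B(x,|v|)}|\nabla^2\zeta|+|F(x)|\Big).
$$

Average over the matched pairs. By (2), the remainder contributes $O_\prec(r^2/\delta)=O_\prec(rn^{-\tau})$. Lemma 9 controls the term containing $F$. Both sides of the proposition have polynomial Lipschitz constants in $t$, so the bound is simultaneous. ∎

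### 4.6 Removing the smoothing

Let $\Omega(z)=\Theta(z/\delta_0)-\Theta(z/\delta)$. This function is odd, bounded by one, supported in $[-\delta,\delta]$, and $C/\delta_0$-Lipschitz.

**Proposition 11.** *We have $\sup_{t\in I}|\pi_n(\Omega(t-h))|=o_{\mathbf P}(r)$.*

*Proof.* It suffices to treat $t$ on a grid of mesh $n^{-2}$. Set $W=rn^{3\tau}$ and $L=n^{-8\tau}$.

*Step 1: a random deformation.* Convolve a white noise, independent of the sample, with $\eta_L$. Let $\xi$ be the gradient of the result rotated by a right angle, normalized so that $\xi(x)\sim\mathcal N(0,W^2\mathrm{Id})$. Then $\xi$ is divergence free, has the same law as $-\xi$, and satisfies $\|\nabla^m\xi\|_\infty\prec WL^{-m}$. Its restrictions to sets at mutual distance above $2L$ are independent.

Let $\Phi_u$ be the flow of $\xi$, and put $x_i'=\Phi_1x_i$ and $y_j'=\Phi_1y_j$. The flow preserves Lebesgue measure. Hence the primed sample has the same law as the original sample and is independent of $\xi$. It suffices to prove the proposition for its optimal plan $\pi_n'$, whose permutation we call $\sigma'$.

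*Step 2: $\sigma'$ is nearly optimal for the original sample.* Let $\operatorname{exc}(\sigma')$ be its excess cost for that sample, and define

$$
J(u)=\frac1n\sum_iD\big(\Phi_ux_i',\Phi_uy'_{\sigma'(i)}\big).
$$

Then $J(-1)$ is the cost of $\sigma'$ for the original sample. The optimal cost of that sample has the same law as $J(0)$. Using also the symmetry of $\xi$ and its independence of the primed sample,

$$
\mathbb E\operatorname{exc}(\sigma')=\mathbb E[J(-1)-J(0)]=\tfrac12\mathbb E[J(1)+J(-1)-2J(0)].
$$

Follow one matched pair $(x,x+v)$ along the flow for $|u|\le1$. Since $W/L$ is polynomially small, Lemma 5 gives

$$
|v|\prec r,\qquad|\dot x|\prec W,\qquad|\ddot x|\prec\frac{W^2}L,\qquad|\dot v|\prec\frac{rW}L,\qquad|\ddot v|\prec\frac{rW^2}{L^2}.
$$

The smooth function $(x,v)\mapsto D(x,x+v)$ vanishes to second order at $v=0$, and so do its $x$-derivatives. Hence $\sup_{|u|\le1}|J''(u)|\prec r^2W^2/L^2=n^{-2+22\tau}$. Since $J$ is bounded and the excess is nonnegative, Markov's inequality gives

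$$
\operatorname{exc}(\sigma')=O_{\mathbf P}(n^{-2+23\tau}).
\tag{15}
$$

*Step 3: replacing $\sigma'$ by $\sigma$.* Fix a small $\varepsilon>0$ and let $\mathcal J_t=\{j:|s(y_j)-t|\le n^\varepsilon W\}$. Write $x_{(j)}=x_{\sigma^{-1}(j)}$. Both matchings have displacements $O_\prec(r)$, and the flow moves points by $O_\prec(W)$. So, w.o.p., only indices $j\in\mathcal J_t$ contribute to $\pi_n'(\Omega(t-h))$. By (13), w.o.p. for all $t$,

$$
\Big|\pi_n'(\Omega(t-h))-\frac1n\sum_{j\in\mathcal J_t}\Omega\big(t-h(\Phi_1x_{(j)},\Phi_1y_j)\big)\Big|\le2n^{2\varepsilon-4\tau}W+2n^{5/4}\operatorname{exc}(\sigma').
$$

The first term equals $2rn^{2\varepsilon-\tau}$. The second is $o_{\mathbf P}(r)$ by (15), because $23\tau<1/4$.

*Step 4: averaging over the deformation.* For $j\in\mathcal J_t$, Taylor's formula gives

$$
h(\Phi_1x_{(j)},\Phi_1y_j)=h(x_{(j)},y_j)+\nabla s(y_j)\cdot\xi(y_j)+O_\prec(W^2/L).
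$$

By (2), $|\mathcal J_t|/n\prec n^\varepsilon W$. Dropping the remainder therefore changes the average by $O_\prec(n^\varepsilon W^3/(L\delta_0))=O_\prec(n^{-1+18\tau+\varepsilon})$, which is negligible. It remains to bound

$$
\Sigma_t=\frac1n\sum_{j\in\mathcal J_t}\Omega\big(t-h(x_{(j)},y_j)-\nabla s(y_j)\cdot\xi(y_j)\big).
$$

Condition on the original sample. This fixes $\sigma$ and $\mathcal J_t$ and leaves the law of $\xi$ unchanged.

By (Reg), $\nabla s(y_j)\cdot\xi(y_j)$ is Gaussian with standard deviation comparable to $W$, so its density is $CW^{-2}$-Lipschitz. Since $\int\Omega=0$, each summand has conditional mean $O(\delta^2/W^2)$. The conditional mean of $\Sigma_t$ is therefore

$$
O_\prec(n^\varepsilon\delta^2/W)=O_\prec(rn^{\varepsilon-\tau}).
$$

To bound the fluctuation, group the $y_j$ by squares of side comparable to $L$. By (Reg) and (2), each group contributes at most $O_\prec(n^\varepsilon WL)$ to $\Sigma_t$, and these bounds sum to $O_\prec(n^\varepsilon W)$. The groups split into boundedly many classes of conditionally independent terms. Hoeffding's inequality bounds the deviation from the conditional mean by

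$$
O_\prec(n^\varepsilon WL^{1/2})=O_\prec(rn^{\varepsilon-\tau}).
$$

Take $\varepsilon=\tau/4$ and a union bound over the grid. ∎

### 4.7 Proof of main results

*Proof of Theorem 1.* Choose a finite union of compact intervals $I'$ that satisfies (Reg) and contains $I$ in its interior. We apply the preceding results on $I'$. In flat coordinates, define

$$
\mathbb Z_n(t)=\frac1{\sqrt n}\sum_i\Big[(\chi_t-\mathcal K\chi_t)(x_i)+\mathcal K\chi_t(y_i)-\int\chi_t\,dx\Big].
$$

As $n\to\infty$, $\chi_t\to\mathbf 1_{\{s\le t\}}$ in $L^2$. Since $\mathcal K$ is bounded on $L^2$, the finite-dimensional distributions of $\mathbb Z_n$ converge to those of $\mathbb Z$.

For tightness, note that

$$
\|\chi_t-\chi_{t'}\|_1\le C|t-t'|,\qquad\|\chi_t-\chi_{t'}\|_\infty\le\min(1,C|t-t'|/\delta).
$$

Since $\mathcal K$ is bounded on $L^2$ and $L^4$, and $n\delta\ge1$,

$$
\mathbb E|\mathbb Z_n(t)-\mathbb Z_n(t')|^4\le C\Big(\|\chi_t-\chi_{t'}\|_2^4+\frac1n\|\chi_t-\chi_{t'}\|_4^4\Big)\le C|t-t'|^2 .
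$$

By Kolmogorov's criterion, $\mathbb Z_n\rightsquigarrow\mathbb Z$ in $C(I')$.

The indicator is sandwiched as follows:

$$
\Theta\Big(\frac{t-\delta_0-h}{\delta_0}\Big)\le\mathbf 1\{h\le t\}\le\Theta\Big(\frac{t+\delta_0-h}{\delta_0}\Big).
$$

Because $\varphi$ is smooth near $I'$ and $\Theta'$ is even,

$$
\int\chi_{t\pm\delta_0}\,dx=\varphi(t)+O(\delta_0+\delta^2)=\varphi(t)+o(r).
$$

Propositions 10 and 11 now give, uniformly for $t\in I$,

$$
\mathbb Z_n(t-\delta_0)-o_{\mathbf P}(1)\le\sqrt n\,(\varphi_n(t)-\varphi(t))\le\mathbb Z_n(t+\delta_0)+o_{\mathbf P}(1).
$$

Asymptotic equicontinuity of $\mathbb Z_n$ yields the weak convergence. Finally,

$$
\operatorname{Var}\mathbb Z(t)=\operatorname{Var}_\mu(\mathbf 1_{\{s\le t\}}-\zeta_t)+\operatorname{Var}_\mu(\zeta_t)\ge\tfrac12\operatorname{Var}_\mu(\mathbf 1_{\{s\le t\}}),
$$

which is the stated lower bound. ∎

*Proof of Corollary 2.* Let $\operatorname{exc}(\pi)\le n^{-3/2-\varepsilon}$. The difference between the two curves at $t$ is

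$$
\sum_j\sum_{k:\sigma(k)\ne j}\pi_{kj}\Big(\mathbf 1\{|X_k-Y_j|\le t\}-\mathbf 1\{|X_{\sigma^{-1}(j)}-Y_j|\le t\}\Big).
$$

By Lemma 4, the pairs with $\ell_j(X_k)>r^2$ carry mass at most $n\operatorname{exc}(\pi)=o(r)$. By Lemma 5, the remaining pairs contribute only if $|s(Z_j)-t|\prec r$.

Choose $\iota\le1/48$ with $12\iota<\varepsilon$, and apply (13) with $W=rn^{\gamma\iota/2}$. W.o.p., the remaining contribution is at most

$$
rn^{-\gamma\iota/4}+rn^{12\iota-\varepsilon}=o(r),
$$

uniformly in $t$ and $\pi$.

For the EOT plan, comparison with $\pi_n$ gives excess cost at most $\lambda_n\operatorname{KL}(\pi_n\,|\,\mu_n\otimes\nu_n)=\lambda_n\log n$. The first assertion then applies with $\varepsilon/2$ in place of $\varepsilon$. ∎
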